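# Impossibility Theorems for Unrestricted Manipulation in an End-to-End Model for Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rey, Endriss and de Haan model participatory budgeting as a shortlisting stage followed by a vote. Their impossibility theorem concerns agents who cannot take up the projects proposed by others. We prove impossibility theorems for agents who can, assuming that agents strictly prefer their ideal allocation. With $n\ge3$ agents, every non-wasteful shortlisting rule, paired with any allocation rule that funds something and gives nobody a veto, can be manipulated by an agent who anticipates the vote. If the allocation rule is also unanimous, it suffices that all proposals are shortlisted whenever together they cost at most a fraction $\alpha>1/2$ of the budget. This statement fails for $\alpha=1/2$. If the allocation rule is only required to fund something, the same kind of manipulation affects every anonymous rule whose shortlists are non-empty and cost at most $k<n$ times the budget. Under one further assumption on preferences, even a pessimist can manipulate these rules. We also show that the original theorem, in its most general form, needs an additional hypothesis.

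## 1 Introduction

In participatory budgeting (PB), residents decide how to spend part of a public budget. They first suggest projects, some of which are placed on a shortlist, and then vote on which of these to fund. Rey, Endriss and de Haan [11] formalised both stages and asked whether agents can safely propose the projects they like best. They call this property *first-stage strategy-proofness* (FSSP).

The property has six versions. A manipulator may be pessimistic (P) or optimistic (O) about the vote, or may anticipate it (A). She may be restricted (R) to the projects she thought of herself, or unrestricted (U), in which case she also considers everyone else's proposals. The main theorem of [11] states that a non-wasteful shortlisting rule and a *determined* allocation rule, one that always funds something, violate all three restricted versions.

That theorem relies on ignorance. Its manipulator counts as truthful only if she proposes a project that is worse for her than one already on the table. The unrestricted versions remove this effect and are logically weaker. For them, [11] gives counterexamples only for particular shortlisting rules, which leaves open whether better rules exist.

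We give three general answers. All assume *top-first* preferences, as does the original theorem.

1. For $n\ge3$ agents, a non-wasteful shortlisting rule and a determined allocation rule without veto power violate five of the six versions, including U-FSSP-A (Theorem 5, our main result). The sixth version, U-FSSP-P, is attainable. For allocation rules that are also unanimous, non-wastefulness can be relaxed down to a threshold at half the budget.
2. For $n\ge3$, a non-wasteful shortlisting rule and an efficient, monotone allocation rule, U-FSSP-A forces a dictator over pairs of competing projects (Theorem 6).
3. For any determined allocation rule, an anonymous rule with non-empty shortlists costing at most $k<n$ times the budget violates U-FSSP-A. If preferences also satisfy *top-necessity*, it violates all six versions (Theorem 8).

Theorem 5 has a hypothesis, the absence of veto power, that the original statement lacks. Some addition is unavoidable even for the original conclusion: Proposition 3 is a counterexample to the theorem as stated for determined rules. Proposition 4 confirms and strengthens the earlier version of that theorem, which assumed exhaustive rules.

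**Related work.** The closest work is [11], from which we take the model. It shows that U-FSSP-A fails for the nomination rule combined with eight specific allocation rules, and it gives unrestricted manipulations of two further families of shortlisting rules. We know of no earlier impossibility theorem for the unrestricted versions that covers an axiomatically defined class of shortlisting rules. Elkind, Han and Xia [5] list incentives among the open challenges in shortlisting. Faliszewski et al. [6] study equilibria of project submission without a shortlisting rule, and Iwata [7] studies Arrovian aggregation preceded by nomination.

Several of our tools are classical. Influencing an election by adding a losing alternative is the subject of strategic candidacy [3], whose link with Arrow's theorem [1] is developed in [4]. The no-veto axiom [8] and the modulo games in our examples [12] come from implementation theory. That strategy-proof set-valued rules must accept some voter's favourite is a theme of the Duggan–Schwartz theorem [2].

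**Paper outline.** Section 2 recalls the model and Section 3 lists the axioms. Section 4 contains the results, first for restricted and then for unrestricted manipulation.

## 2 The Model

This section follows [11], with lighter notation.

### 2.1 Basic Notation and Terminology

There are $n$ agents, numbered $1,\dots,n$. An *instance* consists of a finite indexed set of projects, a budget $b>0$, and a cost $0<c(p)\le b$ for each project $p$. Costs of sets are additive, and a set is *feasible* if it costs at most $b$.

A *single-winner set* is a non-empty set of projects that share a common cost greater than $b/2$. At most one of them can be funded.

### 2.2 The Two Stages

First, each agent $i$ proposes a set $P_i$ of projects. A *shortlisting rule* $R$ maps the instance and the profile $\boldsymbol P=(P_1,\dots,P_n)$ to a shortlist $R(\boldsymbol P)\subseteq\bigcup\boldsymbol P$. The *nomination rule* returns $\bigcup\boldsymbol P$.

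Given the shortlist $S$, each agent then casts a ballot $A_i\subseteq S$. An *allocation rule* $F$ returns a feasible set $F(S,\boldsymbol A)\subseteq S$. For example, GreedCost scans the projects by decreasing number of approvals, with ties broken by index, and funds each one that still fits.

### 2.3 Agent Preferences

Agent $i$ has a strict ranking $\rhd_i$ of all projects. Her *ideal set* $\mathit{top}_i(K)$ within a set $K$ is found by scanning $K$ in this order and taking each project that still fits. It is a maximal feasible subset of $K$, and it contains her favourite project in $K$. Deleting skipped projects does not affect the scan, so

$$\mathit{top}_i(K)\subseteq S\subseteq K\quad\Longrightarrow\quad \mathit{top}_i(S)=\mathit{top}_i(K).\tag{1}$$

Her *ideal ballot* on a shortlist $S$ is $\mathit{top}_i(S)$.

A *completion principle* associates with each ideal set $T$ a weak order $\succsim_T$ on sets of projects. We use two properties.

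- **Top-First:** $T\succ_T X$ whenever $T\not\subseteq X$.
- **Top-Necessity:** $X\sim_T\emptyset$ whenever $X\cap T=\emptyset$.

Our top-first condition is slightly weaker than that of [11], which also ranks $T$ above its proper supersets. The usual principles, which compare $|X\cap T|$ or $c(X\cap T)$, have both properties. The *all-or-nothing* principle ranks $T$ first and ties all other sets. It is top-first in either sense.

## 3 Axioms for the Two Stages

We begin with the first stage. Non-wastefulness is taken from [11].

**Definition 1 (Axioms for Shortlisting Rules).** A shortlisting rule $R$ is

- *non-wasteful* if $c(R(\boldsymbol P))\ge b$ or $R(\boldsymbol P)=\bigcup\boldsymbol P$ always holds;
- *$\alpha$-inclusive*, for $0<\alpha\le1$, if $R(\boldsymbol P)=\bigcup\boldsymbol P$ whenever $c(\bigcup\boldsymbol P)\le\alpha b$;
- *non-empty* if $R(\boldsymbol P)\ne\emptyset$ whenever some project is proposed;
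- *anonymous* if permuting the agents' proposals never changes the shortlist;
- *$k$-bounded* if $c(R(\boldsymbol P))\le kb$ always holds.

A non-wasteful rule is non-empty, and it is $\alpha$-inclusive for every $\alpha$.

The first three axioms for the second stage are also from [11].

**Definition 2 (Axioms for Allocation Rules).** An allocation rule $F$ is

- *determined* if it funds something from every non-empty shortlist;
- *exhaustive* if it always returns a maximal feasible subset of the shortlist;
- *unanimous* if $F(S,(A,\dots,A))\supseteq A$ for every feasible $A\subseteq S$;
- *without veto power* if, on a single-winner shortlist, it returns $\{x\}$ whenever at least $n-1$ ballots equal $\{x\}$;
- *efficient* if, on a single-winner shortlist with singleton ballots, it returns one of the ballots;
- *monotone* if, on a single-winner shortlist of size two, an outcome $\{x\}$ is preserved when an agent changes her ballot to $\{x\}$.

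The last three axioms constrain only single-winner shortlists. For $n\ge3$, they hold for every rule that selects a most approved project on such shortlists, with ties broken by index. In particular, GreedCost then satisfies all six axioms. The absence of veto power is a weakening of the strong unanimity axiom of [10].

## 4 First-Stage Strategy-Proofness

Fix an agent $i$ and the proposals of the others, and let $Q$ be the union of those proposals. Let $K$ be the set of projects that $i$ can propose. Her truthful proposal $T=\mathit{top}_i(K)$ yields a shortlist $S$, and a deviation $P_i'\subseteq K$ yields a shortlist $S'$. She compares the two scenarios using the ideal set

$$W=\mathit{top}_i(S\cup S').$$

We keep this notation throughout.

In the vote she plays a best response. Thus $F^\star(S,\boldsymbol A)$ is a best outcome, according to $\succsim_{\mathit{top}_i(S)}$, among those she can reach by changing her own ballot in $\boldsymbol A$. None of our results depends on how ties between best responses are broken.

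**Definition 3 (Successful Manipulation).** The deviation is a successful

- *pessimistic* manipulation if $F^\star(S',\boldsymbol A')\succsim_W F^\star(S,\boldsymbol A)$ for all $\boldsymbol A,\boldsymbol A'$, strictly for at least one pair;
- *optimistic* manipulation if $F^\star(S',\boldsymbol A')\succ_W F^\star(S,\boldsymbol A)$ for some $\boldsymbol A,\boldsymbol A'$;
- *anticipatory* manipulation if this strict preference holds when $\boldsymbol A$ and $\boldsymbol A'$ consist of the ideal ballots on $S$ and $S'$.

**Definition 4 (First-Stage Strategy-Proofness).** A pair $\langle R,F\rangle$ is R-FSSP-P, R-FSSP-O or R-FSSP-A if no manipulation of the corresponding type succeeds, for any instance, rankings, agent, proposals of the others, and set $K$. The versions U-FSSP-P, U-FSSP-O and U-FSSP-A require this only for $K\supseteq Q$.

In the terms of [11], $K$ is the manipulator's awareness set $C_i$ in the restricted case and $C_i\cup Q$ in the unrestricted case. Each R-version implies its U-version, and each O-version implies the corresponding A- and P-versions.

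Say that $i$ can *obtain* $X$ from a shortlist if some ballot of hers produces $X$ when all others cast their ideal ballots. The following criterion underlies most of our proofs.

**Lemma 1.** *Let the completion principle be top-first.*

*(a) If $i$ can obtain $W$ from $S'$ but not from $S$, the deviation is a successful anticipatory manipulation. For the all-or-nothing principle, the converse holds too.*

*(b) If $W=\{w\}$ with $w\notin S$, if $i$ can obtain $W$ from $S'$, and if top-necessity holds, the deviation is also a successful pessimistic manipulation.*

*Proof.* Since $W$ is maximal feasible in $S\cup S'$, it is strictly preferred to every other feasible subset of $S\cup S'$. If either shortlist contains $W$, then $W$ is her ideal set there, by (1). On each of the two shortlists, her best response therefore produces $W$ exactly when $W$ is within her reach. This gives (a).

In (b), every outcome on $S$ is equivalent to $\emptyset$. Every outcome on $S'$ is either $W$ or equivalent to $\emptyset$. The ideal ballots give a strict comparison. ∎

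The shortlist depends on the proposals but not on the rankings. We may therefore choose the rankings after inspecting $S$ and $S'$. A first consequence is that a rejected agent cannot add anything to the shortlist.

**Lemma 2.** *Let the completion principle be top-first, and let $F$ be unanimous, efficient, or without veto power. Suppose that $\langle R,F\rangle$ is U-FSSP-A, or that it is U-FSSP-P and top-necessity holds. If all proposals lie in a single-winner set $M$, and $P_i=\{x\}$ with $x\notin R(\boldsymbol P)$, then*

$$R(\boldsymbol P_{-i},\{y\})\subseteq R(\boldsymbol P)\quad\text{for all }y\in M.$$

*Proof.* Put $S=R(\boldsymbol P)$ and $S'=R(\boldsymbol P_{-i},\{y\})$. Suppose there is some $w\in S'\setminus S$, and choose $w=x$ if $x\in S'$. Take $K=M$. Let $i$ rank $x$ first and, if $w\ne x$, rank $w$ second. Then $\{x\}$ is truthful and $W=\{w\}$.

Let everyone else rank $w$ first. Under each of the three assumptions on $F$, agent $i$ obtains $\{w\}$ from $S'$ by voting for it. Lemma 1 gives a contradiction. ∎

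### 4.1 Awareness-Restricted Manipulation

The impossibility theorem of [11] asserts that no non-wasteful $R$ and determined $F$ are R-FSSP-P or R-FSSP-A, for any top-first principle. When two projects are shortlisted, its proof lets the loser of the truthful vote manipulate. But that agent gains nothing if her best response already wins the vote. This gap cannot be closed.

**Proposition 3.** *For the all-or-nothing principle, the nomination rule is R-FSSP-O when paired with a suitable determined allocation rule. This pair thus satisfies all six versions.*

*Proof.* Number the projects of a non-empty shortlist $S$ from $0$ to $|S|-1$, and fund only project number $\sum_j|A_j| \bmod |S|$. Against any ballots, any agent can select any single project.

A successful manipulation must produce $W$ on $S'$ and something else on $S$. So $W$ is a singleton $\{w\}$. The truthful shortlist $S=T\cup Q$ contains the manipulator's favourite project in $K\cup Q$. Since $S\cup S'\subseteq K\cup Q$, that project is $w$. By (1), $\mathit{top}_i(S)=\{w\}$. Her best response on $S$ therefore always produces $W$, a contradiction. ∎

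The first version of the theorem [10] assumed an exhaustive allocation rule. That version is true, and a different argument proves it with much less than non-wastefulness.

**Proposition 4.** *Let $n\ge2$ and $0<\alpha\le1$. For every top-first principle, an $\alpha$-inclusive $R$ and an exhaustive $F$ are neither R-FSSP-P nor R-FSSP-A.*

*Proof.* Let $c(q)=c(y)=\alpha b/2$ and $c(h)=b$. Agent $i$ has $K=\{h,y\}$ and ranks $q\rhd_i h\rhd_i y$. All others propose $\{q\}$.

Her truthful proposal is $\{h\}$, so $y\notin S$. Proposing $\{y\}$ gives $S'=\{q,y\}=W$. Every vote on $S'$ produces $W$, and no vote on $S$ does. ∎

### 4.2 Unrestricted Manipulation

We now come to our main result. The proof shows that U-FSSP-A forces the shortlisting rule to act as the nomination rule on a suitable single-winner set. It then finds a manipulation that adds a losing project.

**Theorem 5.** *Let $n\ge3$, let the completion principle be top-first, and let $F$ be determined and without veto power. Suppose that*

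*(i) $R$ is non-wasteful, or*

*(ii) $R$ is $\alpha$-inclusive for some $\alpha>1/2$, and $F$ is unanimous.*

*Then $\langle R,F\rangle$ is neither U-FSSP-A nor R-FSSP-P. Of the six versions, only U-FSSP-P can therefore hold.*

*Proof.* In case (i), put $\alpha=1$. Choose $\gamma$ with $b/2<\gamma<\alpha b$. The instance consists of a single-winner set $M=\{x_1,\dots,x_n\}$ of projects of cost $\gamma$, a project $y$ of cost $\alpha b-\gamma$, and a project $h$ of cost $b$. We identify $\boldsymbol p\in M^n$ with the profile in which each agent $j$ proposes $\{p_j\}$.

In Steps 1 to 3 we assume U-FSSP-A and derive a contradiction.

*Step 1: if $i$ proposes $z\in M$ and all others propose $q\in M\setminus\{z\}$, then $z$ is shortlisted.*

In case (i) this is immediate, because every proper subset of $\{q,z\}$ costs less than $b$.

In case (ii), keep the others' proposals at $\{q\}$. We first show that $h$ is shortlisted when $i$ proposes $\{h\}$. Take $K=\{q,y,h\}$ and let $i$ rank $h$ first, so that $\{h\}$ is truthful. If $h\notin S$, then $S\subseteq\{q\}$. Proposing $\{y\}$ gives $S'=\{q,y\}$ by inclusiveness, and so $W=\{q,y\}$. Every ideal ballot on $S'$ equals $W$. By unanimity she can obtain $W$ from $S'$, while she cannot obtain it from $S$. By Lemma 1, this contradicts U-FSSP-A.

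Now take $K=\{q,z,h\}$ with $z\rhd_i h\rhd_i q$, so that $\{z\}$ is truthful. If $z\notin S$, then $S\subseteq\{q\}$. Proposing $\{h\}$ gives $h\in S'\subseteq\{q,h\}$, and so $W=\{h\}$. Let all others rank $h$ first. By unanimity she can obtain $W$ from $S'$, but not from $S$, again a contradiction.

*Step 2: $R(\boldsymbol p)=\{p_1,\dots,p_n\}$ for every $\boldsymbol p\in M^n$.*

No such shortlist is empty. Otherwise, changing one proposal at a time and applying Lemma 2 would show that all of them are empty, contrary to Step 1.

Next we claim that, for every agent $i$,

$$x\in R(\boldsymbol p)\quad\Longrightarrow\quad x\in R(\boldsymbol p_{-i},x)\subseteq R(\boldsymbol p).\tag{2}$$

Take $K=M$ and let $i$ rank $x$ first. Her truthful shortlist is $S=R(\boldsymbol p_{-i},x)$. Proposing $p_i$ gives $S'=R(\boldsymbol p)$, and $W=\{x\}$. There are two ways in which (2) could fail.

- If $x\notin S$, let all others rank $x$ first.
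- If $x\in S$ and some $z$ lies in $S\setminus S'$, let all others rank $z$ first and $x$ second.

In both cases the others all vote $\{x\}$ on $S'$, so $i$ obtains $\{x\}$ there. She cannot obtain it from $S$, since either $x$ is absent or the other $n-1$ agents vote $\{z\}$. Lemma 1 now proves (2).

Suppose that $p_k\notin R(\boldsymbol p)$ for some agent $k$, and choose $x\in R(\boldsymbol p)$. Change the proposals of all agents other than $k$ to $x$, one at a time. By (2), $x$ stays on the shortlist and no project ever enters it. So $p_k$ is still rejected at the end, contrary to Step 1.

*Step 3: a manipulation.*

On the shortlist $M$, let each agent $j$ vote $\{x_j\}$. Since $F$ is determined, the outcome is $\{x_i\}$ for some $i$. Fix $k\ne i$. Let each agent $j$ rank $x_j$ first, and let each $j\notin\{i,k\}$ rank $x_k$ second.

Agent $i$ can obtain $\{x_i\}$ from $M$. She cannot obtain it from $\{x_i,x_k\}$, where all others vote $\{x_k\}$. Enlarge this pair to $M$ one project at a time. Along the way we meet a set $X\ni x_i$ and a project $w\in M\setminus X$ such that she can obtain $\{x_i\}$ from $X\cup\{w\}$ but not from $X$.

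As $|X|\le n-1$, the other agents can make singleton proposals whose union is $X$. Take $K=M$. By Step 2, her truthful proposal $\{x_i\}$ gives $S=X$, while proposing $\{w\}$ gives $S'=X\cup\{w\}$. Here $W=\{x_i\}$, so this is a successful anticipatory manipulation. Hence U-FSSP-A fails.

*Step 4: R-FSSP-P fails.*

Under our hypotheses the argument of [11] goes through. Let two agents propose distinct projects $x,z\in M$, and let the others propose nothing. Exchanging the names if necessary, we may assume that the shortlist $S$ is not $\{x\}$.

Let the proposer of $z$ have $K=\{z\}$ and prefer $x$ to $z$. Proposing nothing gives $S'=\{x\}$, as $R$ is $\alpha$-inclusive in both cases. This guarantees her $W=\{x\}$. Under truthfulness, either $x\notin S$, or $S=\{x,z\}$ and the others can force $\{z\}$. The deviation is thus a successful pessimistic manipulation. ∎

In this proof, each agent other than the manipulator proposes at most one project. These proposals are truthful for agents who are aware of nothing else.

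Could rules with veto power escape the impossibility? For efficient and monotone rules, the only way out is a form of dictatorship.

We use Arrow's theorem [1] in the following form. Consider a map from profiles of strict rankings of at least three alternatives to strict rankings. If it respects unanimous comparisons, and ranks each pair using only the agents' rankings of that pair, then it always returns the ranking of one fixed agent.

**Theorem 6.** *Let $n\ge3$, let $R$ be non-wasteful, and let $F$ be efficient and monotone. Suppose that $\langle R,F\rangle$ is U-FSSP-A for a top-first principle. Let $M$ be a single-winner set of at least five projects, each costing less than $b$. Then there is an agent $d$ such that $F(S,\boldsymbol A)=A_d$ for every two-project shortlist $S\subseteq M$ and every profile $\boldsymbol A$ of singleton ballots.*

*Proof.* All proposals below lie in $M$, and agents who are not mentioned propose nothing. By non-wastefulness, at least two projects are shortlisted whenever at least two are proposed.

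Given the rankings, write $x\to z$ if the ideal ballots on $\{x,z\}$ select $x$. By efficiency, $\to$ is a tournament that respects unanimous comparisons. Its direction on a pair depends only on the rankings of that pair. By monotonicity, an agent who prefers $x$ to $z$ can obtain $\{x\}$ from $\{x,z\}$ only if $x\to z$. Lemma 1, with $K=\{x,y,z\}$, therefore gives the following fact.

> $(\ast)$ Suppose that the others' proposals have union $\{x,z\}$ and that $i$ prefers $x$ to both $y$ and $z$. If proposing $y$ yields a shortlist from which she can obtain $\{x\}$, then $x\to z$.

Say that $i$ *carries $x$ against $z$* if $x\to z$ when she alone prefers $x$ to $z$. By monotonicity, $x\to z$ then holds whenever she prefers $x$. So if $i$ carries $x$ against $z$ and $j$ carries $z$ against $x$, then $i=j$.

Call $\{x,y\}$ *blocking* if it is the shortlist when some three agents propose, one each, $x$, $y$ and a third project.

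*Step 1: in this situation, the proposer of $y$ carries $x$, and the proposer of $x$ carries $y$, against every $z\in M\setminus\{x,y\}$.*

By Lemma 2 and non-wastefulness, the shortlist remains $\{x,y\}$ when the third agent proposes $z$. Let the proposer of $y$ rank $x$ first, and let all others rank $z\rhd x\rhd y$. She obtains $\{x\}$ from $\{x,y\}$, so $(\ast)$ gives $x\to z$. The other claim is symmetric.

It follows that no two blocking pairs $\{x,y\}$ and $\{x',y'\}$ are disjoint. Otherwise one agent carries $x$ against both $x'$ and $y'$, while two distinct agents carry $x'$ and $y'$ against $x$. Both would have to equal the first agent.

*Step 2: if $L\subseteq M$ has at least three projects and contains no blocking pair, one agent dictates $\to$ on $L$.*

Suppose that some rankings produce a cycle on three projects of $L$. By efficiency, the ideal ballots on this triple select a project $x$ that some agent $i$ prefers to the other two. Name these $y$ and $z$ so that $z\to x$. Let $i$ propose $y$, and let two others propose $x$ and $z$. As no pair in $L$ is blocking, the whole triple is shortlisted. Now $(\ast)$ gives $x\to z$, a contradiction.

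Thus $\to$ is always transitive on $L$, and Arrow's theorem applies.

*Step 3: there is no blocking pair.*

Suppose that $\{x,y\}$ is blocking. Then $L=M\setminus\{x,y\}$ contains no blocking pair, so it has a dictator $d$. By Step 1, after exchanging $x$ and $y$ if necessary, some agent $i\ne d$ carries $x$ against every project in $L$.

Take distinct $z,z'\in L$. Let $i$ propose $x$, let $d$ propose $z'$, and let a third agent propose $z$. The shortlist is not $\{z,z'\}$, as that pair lies in $L$. It is not $\{x,z\}$ or $\{x,z'\}$ either. Otherwise, by Step 1, $i$ would carry one of $z,z'$ against the other, although $d$ dictates this pair. So all three projects are shortlisted.

Let $d$ rank $z\rhd z'\rhd x$, and let all others rank $z'\rhd x\rhd z$. Then $x\to z$ and $z\to z'$. By efficiency, the ideal ballots on the triple select $z$ or $z'$. In the first case, $(\ast)$ applied to $d$ gives $z\to x$. In the second, $(\ast)$ applied to $i$ gives $z'\to z$. Both are contradictions.

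Step 2 with $L=M$ completes the proof. ∎

The next result marks the limits of these theorems. Theorem 5 cannot dispense with the no-veto axiom or with determinedness, and it fails for $\alpha=1/2$. The dictatorship in Theorem 6 can occur.

**Proposition 7.** *Let $n\ge3$.*

*(a) The nomination rule, with a suitable exhaustive allocation rule, is U-FSSP-O for every top-first principle.*

*For the all-or-nothing principle, there are U-FSSP-A pairs consisting of:*

*(b) the nomination rule and an exhaustive, unanimous, efficient and monotone allocation rule;*

*(c) the nomination rule and a unanimous allocation rule without veto power;*

*(d) a $1/2$-inclusive shortlisting rule and an exhaustive, unanimous allocation rule without veto power.*

*Proof.* We may assume $K\neq\emptyset$, as otherwise there is no deviation. Under nomination, $S=T\cup Q$, and hence $W=T$ by (1).

For (a), number the possible ballots from $0$ to $2^{|S|}-1$, and the maximal feasible subsets of $S$ from $0$ to $r-1$. Return the subset whose number is the sum of the ballots modulo $r$. A truthful proposer can then secure $T$ against all ballots.

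For the other parts, to *complete* a feasible set means to add, in index order, every shortlisted project that still fits. We use three allocation rules, whose stated properties follow directly from their definitions.

- For (b), complete $A_1$ if it is feasible, and complete $\emptyset$ otherwise.
- For (c), return $A$ if at least $n-1$ agents cast the feasible ballot $A$, and return $\emptyset$ if there is no such ballot.
- For (d), complete $A$ if agents $2,\dots,n$ all cast the feasible ballot $A$, and otherwise proceed as in (b).

Consider nomination, and suppose that $i$ can obtain $T$ from $S'$. Then $T\subseteq S\subseteq S'$. Let $J$ consist of $i$ and the agents whose ideal ballot on $S'$ is $T$. By (1), every member of $J$ has ideal ballot $T$ on $S$.

Ideal ballots are maximal feasible, so completing them adds nothing. It follows that $1\in J$ in (b), and that $|J|\ge n-1$ in (c). In (d), provided that $i\ne1$, we have $1\in J$ or $\{2,\dots,n\}\subseteq J$. In each case, the outcome on $S$ is $T$ when all members of $J$ vote $T$. By Lemma 1(a), the deviation is unsuccessful. This proves (b) and (c).

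For (d), let $P_1^\ast$ be a most expensive feasible subset of $P_1$, with ties broken in a fixed way. Shortlist $P_1^\ast$ if it costs more than $b/2$, and shortlist $\bigcup\boldsymbol P$ otherwise. This rule is $1/2$-inclusive. An agent $i\ne1$ either has no influence or faces the nomination rule, so she cannot manipulate.

For agent 1 we always have $T\subseteq S$, and so $W=T$. If $c(T)>b/2$, then $S=T$ and she obtains $T$.

If $c(T)\le b/2$, then $S=T\cup Q$. By maximality of $T$, every project in $K\setminus T$ costs more than $b/2$. A deviation containing such a project produces a feasible shortlist $S'\subseteq K$ that costs more than $T$. By maximality again, $T\not\subseteq S'$. Any other deviation is a subset of $T$, and produces a shortlist that either equals $S$ or does not contain $T$. None of these deviations succeeds. ∎

### 4.3 Unrestricted Manipulation of Bounded Shortlists

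Most of the examples above use the nomination rule, which discards nothing. We now show that anonymous rules cannot guarantee shorter lists. Here the allocation rule need only be determined, and the result also covers the remaining version, U-FSSP-P.

For an anonymous rule $R$ and a set $X$ of $n$ projects, write $R(X)$ for the shortlist when each agent proposes a different member of $X$. We use Ramsey's theorem [9]: for all $r\ge t\ge1$ there is an $m_0$ such that every two-colouring of the $t$-subsets of a set of size at least $m_0$ is constant on the $t$-subsets of some $r$-element set.

**Theorem 8.** *Let $n\ge2$, let $R$ be anonymous and non-empty, let $F$ be determined, and let the completion principle be top-first. Suppose that $\langle R,F\rangle$ is U-FSSP-A, or that it is U-FSSP-P and top-necessity holds. Let $M$ be a single-winner set of $m\ge n$ projects.*

*(a) Let $r\ge n$. If $m$ is large enough in terms of $n$ and $r$, there is an $r$-element set $L\subseteq M$ with $R(X)=X$ for all $n$-subsets $X$ of $L$. In particular, $R$ is not $k$-bounded for any $k<n$.*

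*(b) If $F$ is also unanimous, the proportion of $n$-subsets $X\subseteq M$ with $R(X)\ne X$ is at most*

$$\frac{n(n-1)}{m-n+1},$$

*and some $X$ satisfies $R(X)=X$ as soon as $m\ge2n-1$.*

*Proof.* Call an $(n-1)$-subset $Y\subseteq M$ *open* if $z\in R(Y\cup\{z\})$ for all $z\in M\setminus Y$. We claim that every $n$-subset $X$ of $M$ contains an open set.

Let all agents vote for just the lowest-indexed project of $R(X)$. Since $R$ is non-empty and $F$ is determined, the outcome is a singleton $\{w\}$. Put $Y=X\setminus\{w\}$. Suppose that $x\notin R(Y\cup\{x\})$ for some $x\in M\setminus Y$. Then $x\ne w$, so $x\notin X$.

Let agents $2,\dots,n$ propose the members of $Y$ and rank all projects by index. Let agent 1 have $K=M$ and rank $x$ first and $w$ second. Her truthful proposal gives a shortlist $S\subseteq Y$, while proposing $w$ gives $S'=R(X)$. Neither contains $x$, so $W=\{w\}$. She can obtain $\{w\}$ from $S'$ by voting as the others do, and $w\notin S$. Lemma 1 contradicts either strategy-proofness assumption. So $Y$ is open, as claimed.

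For (a), colour the $(n-1)$-subsets of $M$ according to whether they are open. Ramsey's theorem gives an $r$-element set $L$ on which the colour is constant. By the claim, all its $(n-1)$-subsets are open. For every $n$-subset $X\subseteq L$ and every $x\in X$, openness of $X\setminus\{x\}$ gives $x\in R(X)$. Taking all costs equal to $b$ produces a shortlist of cost $nb$.

For (b), fix an open set $Y$ and a project $y\in Y$. We show that at most one $z\in M\setminus Y$ satisfies $y\notin R(Y\cup\{z\})$. Suppose that two such projects $z,z'$ exist, and put $Z=(Y\setminus\{y\})\cup\{z,z'\}$. Applying Lemma 2 to the proposer of $y$ in each of the two profiles gives

$$R(Z)\subseteq R(Y\cup\{z\})\cap R(Y\cup\{z'\})\subseteq Y.$$

So both $z$ and $z'$ are rejected at $Z$. Let the proposer of $z'$ switch to $y$. Lemma 2 gives $R(Y\cup\{z\})\subseteq R(Z)\subseteq Y$, contradicting the openness of $Y$.

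Consequently, among the $m-n+1$ sets of size $n$ that contain a given open set, at most $n-1$ lose a project. If $m\ge2n-1$, one of them loses none. Since every $n$-subset contains an open set, at most $(n-1)\binom{m}{n-1}$ of them lose a project. Dividing by $\binom mn$ gives the bound. ∎

The $k$-equal representation and $k$-median shortlisting rules of [11] are anonymous, non-empty and $k$-bounded by their definitions. We thus obtain the following.

**Corollary 9.** *Let $n>k\ge1$. Pair any determined allocation rule with the $k$-equal representation rule, or with the $k$-median rule for any distance. The pair is not U-FSSP-A for any top-first principle. If the principle also satisfies top-necessity, the pair violates all six versions.*

Finally, for pessimistic manipulation, both anonymity and the condition $k<n$ are needed. The argument adapts the one given in [10] for the nomination rule.

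**Proposition 10.** *Let $n\ge3$. There are two non-wasteful shortlisting rules, one $2$-bounded and the other anonymous and $n$-bounded, each of which is U-FSSP-P with GreedCost for every top-first principle.*

*Proof.* The first rule visits the agents in order. It adds a feasible proposal all at once, and an infeasible one a project at a time. It stops as soon as the shortlist costs more than $b$.

The second rule takes the union of all feasible proposals. While the cost is at most $b$, it adds the remaining proposed projects in index order.

The bounds on cost are immediate, as is the anonymity of the second rule. Both rules return $\bigcup\boldsymbol P$ or an infeasible set, so both are non-wasteful. Moreover, given the others' proposals, an agent either has no influence or has any feasible proposal accepted in full.

A deviation with $S'=S$ is never a successful pessimistic manipulation, since exchanging $\boldsymbol A$ and $\boldsymbol A'$ reverses any strict comparison. We may thus assume that $T\subseteq S$, and hence $W=T$.

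When everyone votes $T$ on $S$, the agent secures $T$. A successful deviation must therefore give her $T$ against all ballots on $S'$. In particular, $T\subseteq S'$. If $S'$ contained a project outside $T$, the other $n-1\ge2$ agents could force a maximal feasible set containing it, by all voting for that set. So $S'=T$.

This shortlist is feasible, so it contains every proposal. Hence $Q\subseteq T$ and $S=T=S'$, and the deviation is unsuccessful. ∎

## 5 Conclusion

The obstacles to first-stage strategy-proofness persist when agents can take up one another's proposals. Table 1 summarises our impossibility results for such agents.

| Result | Agents | Shortlisting rule | Allocation rule | Violated |
|---|---|---|---|---|
| Theorem 5(i) | $n\ge3$ | Non-wasteful | Determined, no veto power | All but possibly U-FSSP-P |
| Theorem 5(ii) | $n\ge3$ | $\alpha$-inclusive, $\alpha>1/2$ | Determined, unanimous, no veto power | All but possibly U-FSSP-P |
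| Theorem 6 | $n\ge3$ | Non-wasteful | Efficient, monotone, not dictatorial in the sense of Theorem 6 | All A- and O-versions |
| Theorem 8 | $n\ge2$ | Anonymous, non-empty, $k$-bounded with $k<n$ | Determined | All A- and O-versions; all six under top-necessity |

*Table 1: Impossibility results for top-first completion principles.*

Two questions remain. First, our example at $\alpha=1/2$ uses the all-or-nothing principle. It shows that the threshold is exact for a theorem covering all top-first principles, but we have not determined the threshold for the cardinality-based or cost-based principle alone. Second, all rules considered here are deterministic. The first rule in Proposition 10 suggests studying random orders of the agents as a way of combining short lists, equal treatment and good incentives.
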